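# A Short Proof of Ye's Theorem on the Homogeneous and Self-Dual Algorithm for LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye showed that his homogeneous and self-dual algorithm for the monotone linear complementarity problem (LCP) has four possible outcomes, each of which characterizes a class of data. We derive this classification by substituting three vectors into one Cauchy–Schwarz inequality, without any solution theory for the homogeneous model. For rational data of length $L$ and an explicit neighborhood of the central path, the same substitutions give the $O(\sqrt nL)$ iteration bound.

**Key words:** Monotone linear complementarity problem, homogeneous and self-dual model, infeasibility certificate.

## 1 Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ be monotone, so that $x^TMx\ge0$ for all $x$. The problem $LCP(M,q)$ asks for $(x,s)$ with

$$
s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0.
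$$

It is *feasible* if the first two conditions can be met, and it has a *feasible interior* if they can be met with $(x,s)>0$. A solution is *maximal* if no solution has more positive components. A feasible monotone problem always has a solution, and $q^Tx=-x^TMx\le0$ takes the same value at all solutions (Adler and Gale [1]; see also [4]). This value is the *$q$-value* $q(M,q)$.

By Farkas' lemma, the problem is infeasible exactly when there is a *certificate*, a vector $y\ge0$ with $M^Ty\le0$ and $q^Ty=-1$. A certificate has $y^TMy\le0$, and for monotone $M$ this inequality forces $M^Ty=-My$. So, as Ye [15] observed, the certificates are the solutions of

$$
y\ge0,\qquad My\ge0,\qquad y^TMy=0,\qquad q^Ty=-1. \tag{1}
$$

Ye [15] extended the homogeneous and self-dual linear programming algorithm of Ye, Todd and Mizuno [16] to the monotone LCP. His main result [15, Theorem 2] reads the status of $LCP(M,q)$ from the behavior of the iterates. His proof treats the homogeneous model as a second complementarity problem. It establishes that the model has solutions and a central path, and relates the $q$-values of the two problems. It then argues the two directions of three equivalences separately, using a convex combination, a perturbation, and the convergence theory of Güler and Ye [5].

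We know of no other proof of that theorem. Andersen and Ye [2] later gave a one-phase method based on a different, nonlinear model, which was developed further by O'Donoghue [12], Wu, Xiao and Braatz [14], and Banjac [3].

The model, the algorithm and the theorem below are Ye's. Our contribution is a proof with the following features:

- All four outcomes come from one inequality. We substitute a certificate, a solution, or an interior direction of the *original* problem.
- It needs no prior knowledge of the solutions, central path or $q$-value of the homogeneous model.
- Its constants are explicit. For rational data they bound both phases of the two-phase case, a bound that [15] states without a detailed argument.

The ingredients are familiar. Pairing an iterate with a fixed solution is the device of Güler and Ye [5], and our short argument for maximality is theirs. Square-root estimates for monotone problems appear in Mangasarian and Shiau [8] and in Monteiro and Wright [11]. The simplification comes from pairing the iterate with vectors that need not solve the homogeneous model.

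Ye leaves the neighborhood unspecified and quotes the progress per iteration from Kojima, Mizuno and Yoshise [7]. We fix a neighborhood and, for completeness, prove that estimate and the usual rounding rule in Section 4.

Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. Every statement involving $L$ assumes that $(M,q)$ is rational with binary length $L$. We use a standard consequence of Cramer's rule [13]: at a vertex of a rational linear system of length $O(L)$, each nonzero coordinate has magnitude between $2^{-O(L)}$ and $2^{O(L)}$.

## 2 The homogeneous model and an inequality

Put $N=n+1$, $z=(x,\tau)$, $w=(s,\kappa)$, and

$$
H=\begin{pmatrix}M&q\\-q^T&0\end{pmatrix},\qquad
\sigma=1+\max\{0,\ \max_i\,((M+M^T)e)_i\},\qquad
r=\sigma e-He,\qquad \bar n=r^Te .
$$

The matrix $H$ is monotone and $(H+H^T)e\le(\sigma-1)e$. Hence $\bar n=N\sigma-e^THe\ge N$. In this notation Ye's model is

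$$
\begin{array}{lll}
(HLCP)&\text{minimize}&z^Tw\\
&\text{subject to}&w=Hz+\theta r,\quad r^Tz=\bar n,\quad (z,w)\ge0,\quad\theta\text{ free}.
\end{array}
$$

Write $\mu=z^Tw/N$. A solution of (HLCP) is a feasible point with $\mu=0$. The point $(z,w,\theta)=(e,\sigma e,1)$ is feasible and has $\mu=\sigma$. The difference of two feasible points satisfies

$$
d_w=Hd_z+d_\theta r,\qquad r^Td_z=0, \tag{2}
$$

and (2) implies $d_z^Td_w=d_z^THd_z\ge0$.

**Lemma 1.** *Let $(z,w,\theta)$ be feasible for (HLCP), with $\theta\ge0$. Then*

i. *$\theta\le N\mu/\bar n\le\mu$ and $z^THz\le N\mu$;*

ii. *$e^T(z+w)\le(1+\theta)\bar n$;*

iii. *for every $u\in R^N$,*

$$
u^Tw+(Hu)^Tz\ \le\ \theta\,|r^Tu|+2\sqrt{N\mu\;u^THu}. \tag{3}
$$

**Proof.** Multiplying $w=Hz+\theta r$ by $u^T$ gives

$$
u^Tw+(Hu)^Tz=\theta\,r^Tu+u^T(H+H^T)z .
$$

For $u=z$ this says $N\mu=\theta\bar n+z^THz$, which gives (i). For $u=e$ the left side is $e^Tw+\sigma e^Tz-\bar n$ and the right side is at most $\theta\bar n+(\sigma-1)e^Tz$, which gives (ii). For any $u$, the Cauchy–Schwarz inequality for the positive semi-definite matrix $H+H^T$ bounds the last term by $2\sqrt{u^THu\cdot z^THz}$. With (i), this gives (iii). □

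## 3 The algorithm and its four outcomes

For nonnegative $z,w\in R^m$, let $Z,W$ be the corresponding diagonal matrices and let $\mu=z^Tw/m$. Call the pair *centered* if

$$
\|Zw-te\|\le t/3\quad\text{for some }t\ge0 .
$$

(Measuring proximity to a target $t$ other than $\mu$ is standard; see, e.g., [10].) Since $\|Zw-\mu e\|\le\|Zw-te\|$, we may take $t\ge\mu$. Then $Zw\ge\frac23te$ gives

$$
\mu\le t\le\tfrac32\mu\qquad\text{and}\qquad Zw\ge\beta\mu e,\quad\text{where }\beta=\tfrac23. \tag{4}
$$

Centered pairs stay centered under limits, positive scaling, and deletion of a coordinate.

The algorithm starts at $(e,\sigma e,1)$. Its direction solves (2) together with

$$
Zd_w+Wd_z=\gamma\mu e-Zw,\qquad \gamma=1-\frac1{2\sqrt m}, \tag{5}
$$

where $m=N$. This square system is nonsingular. Indeed, with zero right side we have $d_w=-Z^{-1}Wd_z$, so $d_z^Td_w\ge0$ forces $d_z=d_w=0$, and then $d_\theta=0$ because $r\ne0$.

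The step size $\bar\alpha$ is the supremum of the steps along which $(z,w)$ stays positive and centered. The endpoint is therefore centered, and it is positive unless its $\mu$ is zero. If $\theta$ reaches zero, the run stops there. Write $\mu(\alpha)$ for the value of $\mu$ after a step $\alpha$.

The same algorithm runs directly on $LCP(M,q)$ from a centered feasible interior point, with $m=n$ and with $d_s=Mdx$ understood as the linear equation $d_s=Md_x$ in place of (2). If $n=1$, every positive pair is centered and one such step solves the problem.

The next two lemmas are general interior-point facts, proved in Section 4.

**Lemma 2.** *Let $m\ge2$, let $(z,w)$ be positive and centered, and let $(d_z,d_w)$ satisfy (5) and $d_z^Td_w\ge0$. Then $\bar\alpha$ is finite and $\mu(\bar\alpha)\le\gamma\mu$.*

**Lemma 3.** *There is $\epsilon=2^{-O(L)}$ with the following property. Suppose that $(x,s)\ge0$ has $x^Ts\le\epsilon^2$ and satisfies one of the systems*

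$$
\{s=Mx+q\},\qquad\{s=Mx,\ q^Tx=-1\}
$$

*with error at most $\epsilon$ in each equation. Then polynomially many arithmetic operations turn it into an exact nonnegative solution of that system with $x^Ts=0$.*

We can now state Ye's theorem.

**Theorem 4.** *Let $M$ be monotone. The iterates are centered and satisfy*

$$
0\le\theta^k\le\frac{(n+1)\mu^k}{\bar n}\le\mu^k,\qquad
\mu^{k+1}\le\Big(1-\frac1{2\sqrt{n+1}}\Big)\mu^k,
$$

*where the rate applies to every step not cut short by $\theta=0$. Exactly one of two cases occurs. In case (A), the run stops with $\theta^k=0<\mu^k$. In case (B), $\theta^k\to0$ and $\mu^k\to0$, the iterates are bounded, and every limit point is a maximal solution of (HLCP).*

A. *Case (A) occurs if and only if $LCP(M,q)$ has a feasible interior and $q(M,q)<0$. The last $(x^k,s^k)/\tau^k$ is then a centered feasible interior point, from which the algorithm continues directly on $LCP(M,q)$. For rational data, the two phases solve the problem in $O(\sqrt nL)$ iterations in total.*

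B. *In case (B):*

a) *$\kappa^k\ge\kappa(M,q,n)>0$ for all $k$ if and only if $LCP(M,q)$ is infeasible. Every limit point of $(x^k,s^k)/\kappa^k$ is then $(y,My)$ for a certificate $y$.*

b) *$\tau^k\ge\tau(M,q,n)>0$ for all $k$ if and only if $LCP(M,q)$ is feasible and $q(M,q)=0$. Every limit point of $(x^k,s^k)/\tau^k$ then solves $LCP(M,q)$.*

c) *$\kappa^k\to0$ and $\tau^k\to0$ if and only if $LCP(M,q)$ is feasible, has no feasible interior, and has $q(M,q)<0$.*

*The constants $\kappa(M,q,n)$ and $\tau(M,q,n)$ depend only on the data. For rational data they are at least $2^{-O(L)}$.*

Three comments precede the proof. First, the word "limit" in [15] refers to a limit point of a bounded sequence, and we have stated the theorem accordingly. Second, a run that stops with $\mu^k=0$ belongs to case (B), with its last iterate repeated forever. Third, the equivalences do not depend on our choice of neighborhood. Their proof needs only feasibility, $\theta\ge0$, geometric decrease of $\mu$, and $Zw\ge\beta\mu e$ along the steps for some fixed $\beta>0$.

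**Proof.** Lemmas 1 and 2 give the displayed bounds, the boundedness, and the alternative between stopping with $\mu^k>0$ and having $\mu^k\to0$.

Below, $(z,w,\theta)$ is any point with $\mu>0$ on the segments joining the iterates. At such a point $z,w>0$, and $\mu\le\sigma$ because $\mu(\alpha)$ is convex. Bounds on $z$ and $w$ extend by continuity to a last iterate with $\mu=0$.

If $LCP(M,q)$ is infeasible, take $u=(y,0)$ with $y$ as in (1). Then $Hu=(My,1)\ge0$ and $u^THu=0$. With $c=|r^Tu|$, inequality (3) gives

$$
\tau\le c\,\theta. \tag{6}
$$

If it is feasible, take a solution $(x^*,s^*)$, and put $u=(x^*,1)$ and $\delta=-q(M,q)$. Then $Hu=(s^*,\delta)\ge0$ and $u^THu=\delta$. Again with $c=|r^Tu|$, inequality (3) gives

$$
\kappa+\delta\tau\le c\,\theta+2\sqrt{N\delta\mu}. \tag{7}
$$

*Proof of (A).* If $\theta=0<\mu$, then $(x,s)/\tau$ is a centered feasible interior point, and (7) forces $\delta>0$.

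Conversely, let $\delta>0$ and let $(\bar x,\bar s)$ be a feasible interior point. For large $\lambda$, the vector $u=(\bar x,1)+\lambda(x^*,1)$ has $Hu=(\bar s+\lambda s^*,\ \lambda\delta-q^T\bar x)>0$. So there is $u\ge0$ with $Hu\ge e$, and for any such $u$ inequality (3) gives

$$
\frac{\bar n}{\|r\|_\infty}\le e^Tz\le\mu\,|r^Tu|+2\sqrt{N\mu\;u^THu}. \tag{8}
$$

Thus $\mu$ is bounded away from zero, and case (A) occurs.

*Proof of (B).* Combine (6) and (7) with $\theta\le\mu$ and $\tau\kappa\ge\beta\mu$.

- If the problem is infeasible, then $\tau\le c\mu\to0$, and so $\kappa\ge\beta/c$.
- If it is feasible and $\delta=0$, then $\kappa\le c\mu\to0$, and so $\tau\ge\beta/c$.
- If it is feasible and $\delta>0$, then $\tau\to0$ and $\kappa\to0$. By (A), there is no feasible interior.

The three hypotheses are exhaustive and the three behaviors exclude one another. This proves all three equivalences.

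A limit point has $\theta=\mu=0$, so it solves (HLCP) and has $w=Hz$. If its $\tau$ is positive, then $(x,s)/\tau$ solves $LCP(M,q)$. If its $\kappa$ is positive, then $\tau=0$, $s=Mx$, and $x/\kappa$ satisfies (1).

For maximality, let $(\hat z,\hat w,\hat\theta)$ be any solution of (HLCP). By (2), $(z-\hat z)^T(w-\hat w)\ge0$, that is, $\hat z^Tw+\hat w^Tz\le N\mu$. Since $\mu\le z_iw_i/\beta$ for each $i$, we get $(z,w)\ge(\beta/N)(\hat z,\hat w)$. Hence a limit point is positive wherever some solution is.

*Proof of the bounds in $L$.* Choose $y$ as a vertex of $\{y\ge0:\ M^Ty\le0,\ q^Ty=-1\}$. Choose $(x^*,s^*)$ as a vertex of the face of the feasible set defined by the zeros of some solution. Choose the $u$ in (8) as a vertex of $\{u\ge0:\ Hu\ge e\}$. In each case the coordinates are at most $2^{O(L)}$. Thus $c\le2^{O(L)}$, which bounds the constants in (B.a) and (B.b).

In case (A), inequality (8) gives $\mu\ge2^{-O(L)}$, so the first phase takes $O(\sqrt nL)$ iterations. For every feasible problem, (7) and (4) give

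$$
\kappa\le2^{O(L)}\sqrt\mu,\qquad
\frac{x^Ts}{\tau^2}\le\frac{N\mu}{\tau^2}\le\frac{N\kappa^2}{\beta^2\mu}\le2^{O(L)}. \tag{9}
$$

So the second phase starts with a gap of at most $2^{O(L)}$. By Lemma 2 the gap falls to $\epsilon^2$ within $O(\sqrt nL)$ iterations, and Lemma 3 yields an exact solution. □

In case (B.c), inequality (7) and $\tau\kappa\ge\beta\mu$ show that $\tau^k$ and $\kappa^k$ are both of exact order $\sqrt{\mu^k}$. This is the estimate behind Theorem 4 of [15], where it is derived from error bounds [8, 11]. The same inequalities give Ye's overall complexity result in all four cases, without the elimination of variables that he uses in case (B.c).

**Corollary 5.** *For every rational monotone $LCP(M,q)$, a solution or a certificate can be found from the starting point $(e,\sigma e,1)$ in $O(\sqrt nL)$ iterations, followed by rounding.*

**Proof.** Run the algorithm until case (A) occurs or $\mu=2^{-CL}$, shortening the last step if necessary. Here $C$ is a large absolute constant. Case (A) is covered by Theorem 4. Otherwise, $\kappa\ge2^{-O(L)}$ if the problem is infeasible, and $\kappa\le2^{O(L)}\sqrt\mu$ if it is feasible. The implied constants do not depend on $C$, so the size of $\kappa$ tells us which holds.

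If the problem is infeasible, then $\tau,\theta\le2^{O(L)}\mu$ by (6). Lemma 3 rounds $(x,s)/\kappa$ to a solution of (1).

If it is feasible, let $\bar r$ consist of the first $n$ entries of $r$. Then $(x,s)/\tau$ is a centered feasible interior point of $LCP(M,\,q+(\theta/\tau)\bar r)$. By (9), its gap is at most $2^{O(L)}$, and

$$
\theta/\tau\le\kappa/\beta\le2^{O(L)}\sqrt\mu .
$$

So the perturbation of $q$ is at most $\epsilon$ in each entry. Run the second phase on the perturbed problem until the gap is at most $\epsilon^2$, and apply Lemma 3 with the original $q$. □

## 4 Step size and rounding

Neither proof in this section involves the homogeneous model. The first follows the usual path-following analysis [6, 9], with extra care to obtain the exact factor $\gamma$ at the longest step. The second is the usual passage to a vertex, as in [6].

**Proof of Lemma 2.** Scale so that $\mu=1$, and take $t\in[1,\frac32]$ as in (4). Put $v=Zw$, $p_i=(d_z)_i(d_w)_i$ and $g=e^Tp\ge0$. After a step $\alpha$, the vector of products and its mean satisfy

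$$
v(\alpha)=(1-\alpha)v+\alpha\gamma e+\alpha^2p,\qquad
m\,(\mu(\alpha)-\gamma)=\alpha^2g-(\alpha-1)\sqrt m/2 . \tag{10}
$$

*The second-order term.* Let $f(a)=\sum_i(v_i-a)^2/v_i$. Since $e^Tv=m$, we have $f(a)=m(1-a)^2+a^2f(1)$. Centeredness gives $f(t)\le t/6$, so $f(1)\le1/6$. As $0.64\le\gamma\le1$, it follows that

$$
f(\gamma)\le\tfrac14+\tfrac16\gamma^2\le\tfrac12\gamma .
$$

By (5) and the inequality $4ab\le(a+b)^2$, we have $4\max\{p_i,0\}\le(v_i-\gamma)^2/v_i$. Summing gives $2(\|p\|_1+g)\le f(\gamma)$. Hence

$$
\|p\|\le\gamma/4-g,\qquad g\le\gamma/8 .
$$

Together with $\gamma\le\sqrt m/2$, equation (10) now gives $\mu(6/5)<\gamma$. Also $\mu(\alpha)>\gamma$ on $[0,1)$. So $\mu(\alpha)$ first equals $\gamma$ at some $\alpha^*\in[1,6/5]$.

*The step reaches $\alpha^*$.* For $0\le\alpha\le1$, put $t'=(1-\alpha)t+\alpha\gamma$. Then

$$
\|v(\alpha)-t'e\|\le(1-\alpha)t/3+\alpha\gamma/4\le t'/3 .
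$$

For $1\le\alpha\le\alpha^*$, equation (10) gives $\alpha^2g\ge(\alpha-1)\sqrt m/2\ge0.7(\alpha-1)$. Using $\|v-e\|\le1/2$ and $\|p-(g/m)e\|\le\|p\|$, we obtain

$$
\|v(\alpha)-\mu(\alpha)e\|
\le\frac{\alpha-1}2+\alpha^2\Big(\frac\gamma4-g\Big)
\le\gamma\Big(\frac{\alpha^2}4-\frac{\alpha-1}5\Big)
\le\frac\gamma3\le\frac{\mu(\alpha)}3 .
$$

Thus on $[0,\alpha^*]$ the products satisfy the centering condition and never vanish. By continuity the pair stays positive, so $\bar\alpha\ge\alpha^*$.

*A longer step loses nothing.* By (10), $\mu(2\sqrt m)=4g\le\gamma/2$. Suppose that $\mu(\alpha)>\gamma$ for some $\alpha\in(\alpha^*,\bar\alpha)$. Convexity of $\mu(\cdot)$ forces $\alpha>2\sqrt m$. On $[0,\alpha]$, each $v_i(\cdot)$ is a product of positive affine functions and hence is log-concave. By (4) it is at least $2\gamma/3$ at both endpoints, and therefore also at $2\sqrt m$. This contradicts $\mu(2\sqrt m)\le\gamma/2$.

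So $0<\mu(\alpha)\le\gamma$ on $[\alpha^*,\bar\alpha)$. Since $\mu(\cdot)$ is a nonconstant polynomial, $\bar\alpha$ is finite, and $\mu(\bar\alpha)\le\gamma$ by continuity. □

**Proof of Lemma 3.** In each pair $x_i,s_i$, mark the smaller variable; it is at most $\epsilon$. Consider the polyhedron of all $(x,s,\xi)\ge0$ for which every marked variable, and the absolute error in every equation, is at most $\xi$. It is defined by a system of length $O(L)$, and it contains the given point with $\xi=\epsilon$.

Move to a vertex without increasing $\xi$. Each move keeps the tight constraints tight and makes one more independent constraint tight, so at most $2n+1$ Gaussian eliminations are needed. At a vertex, $\xi$ is either zero or at least $2^{-O(L)}$. If $\epsilon$ is below this bound, then $\xi=0$. The equations then hold exactly, and all marked variables vanish. □

## References

[1] I. Adler and D. Gale, "On the solutions of the positive semi-definite complementarity problem," Technical Report ORC 75-12, Operations Research Center, University of California (Berkeley, CA, 1975).

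[2] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming* **84** (1999) 375-399.

[3] G. Banjac, "Homogeneous self-dual embedding via perspective functions," arXiv:2607.22278 (2026).

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[5] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* **60** (1993) 215-228.

[6] M. Kojima, S. Mizuno, and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* **44** (1989) 1-26.

[7] M. Kojima, S. Mizuno, and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* **50** (1991) 331-342.

[8] O. L. Mangasarian and T.-H. Shiau, "Error bounds for monotone linear complementarity problems," *Mathematical Programming* **36** (1986) 81-89.

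[9] S. Mizuno, M. J. Todd, and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* **18** (1993) 964-981.

[10] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming* **44** (1989) 43-66.

[11] R. D. C. Monteiro and S. J. Wright, "Local convergence of interior-point algorithms for degenerate monotone LCP," *Computational Optimization and Applications* **3** (1994) 131-155.

[12] B. O'Donoghue, "Operator splitting for a homogeneous embedding of the linear complementarity problem," arXiv:2004.02177 (2020).

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[14] L. Wu, W. Xiao, and R. D. Braatz, "EIQP: Execution-time-certified and infeasibility-detecting QP solver," arXiv:2502.07738 (2025).

[15] Y. Ye, "On homogeneous and self-dual algorithms for LCP," *Mathematical Programming* **76** (1997) 211-221.

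[16] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* **19** (1994) 53-67.
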